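\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathrm W}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\DSW}{\mathrm{DSW}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}

\title{How Faithful is SOL? Sharp Bounds for Double Sliced\\ Wasserstein Metrics between Text Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score for text generation is informative only if a small value forces the generated distribution to be close to the data. The SOL distance of Kornhardt, Piening, Chemseddine and Steidl is known to be nonzero on distinct empirical distributions when the reference transformer is injective. We determine how small it can be. For any encoder and any distributions $p,q$ on $N$ texts, we prove
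\[
\SOL(p,q)\ \ge\ \frac{\Delta}{70}\,\frac{\|p-q\|_2}{(\log N)^{1/4}} .
\]
The margin $\Delta$ measures the separation of the sliced token clouds, and it is positive exactly when SOL is a metric. The inequality is sharp up to the constant, including the exponent $1/4$. For texts of bounded length, we obtain the same sharp order in terms of the separation of the hidden states. We also show that the SOL estimator with $n$ samples and $L_\xi\times L_g$ slices has worst-case error of exact order $n^{-1/4}+L_\xi^{-1/2}+L_g^{-1/2}$ in every hidden dimension $d\ge2$. The previous bound was of order $\sqrt d\,(n^{-1/4}+L_\xi^{-1/4}+L_g^{-1/4})$.
\end{abstract}

\section{Introduction}

Many recent language models can be sampled but have no tractable likelihood, so they have to be judged from their outputs. For this purpose, \citet{sol} introduced \emph{sliced optimal transport for language} (SOL). A fixed transformer turns each text into a cloud of hidden states, and the resulting laws of clouds are compared with the double sliced Wasserstein distance of \citet{dsw}.

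The main guarantee for SOL is a faithfulness result. If the last hidden-token map of a causal transformer is injective, then two uniformly weighted empirical distributions at SOL distance zero coincide. A reported score, however, is never exactly zero. Moreover, each slice places thousands of texts on a single line, where their contributions can largely cancel. To interpret a small score, one needs to know
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(1)] for which encoders and distributions SOL is a metric,
\item[(2)] how close two distributions must be if their SOL distance is small, and
\item[(3)] how accurately a small SOL distance can be estimated.
\end{enumerate}
We answer the three questions. The second is our main subject. We show that cancellation between texts can push SOL below the Euclidean distance of the probability vectors, scaled by a margin of the encoder, by the fourth root of a logarithm and no more.

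\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item We strengthen the faithfulness result to a lower bound for arbitrary weights and for causal as well as bidirectional encoders (Theorem~\ref{thm:main}). It rests on a dimension-free inequality for Wasserstein distances between Gaussian slices (Theorem~\ref{thm:gauss}).
\item We construct encoders and distributions that attain this bound up to a constant (Theorem~\ref{thm:sharp}).
\item We remove the factor $\sqrt d$ from the error bound for the SOL estimator, double both slice exponents, and prove that all resulting rates are optimal (Theorem~\ref{thm:rates}).
\end{enumerate}

\section{Preliminaries}

Let $S\subset\mathcal V^{\le L}$ be a set of $N\ge2$ texts of length at most $L$ over a finite vocabulary $\mathcal V$. It may consist of all such texts, or only of those in two given corpora. We regard distributions $p,q\in\mathcal P(S)$ as vectors in $\R^S$. For $p\ne q$, the \emph{effective number of texts} on which they differ is
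\[
\kappa:=\frac{\|p-q\|_1^2}{\|p-q\|_2^2}\in[2,N].
\]
The lower bound holds because the entries of $p-q$ sum to zero, so that $\|p-q\|_\infty\le\frac12\|p-q\|_1$. We write $\W$ for the Wasserstein-2 distance and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and $c,C>0$ denote absolute constants.

\medskip\noindent\textbf{Encoders.}
An \emph{encoder} assigns hidden states $h_{x,1},\dots,h_{x,|x|}\in\R^d$ to each text $x\in S$ of length $|x|$. It is \emph{causal} if $h_{x,l}=\mathbf h(x_{\le l})$ for a last hidden-token map $\mathbf h$. The \emph{token cloud} of $x$ is
\[
T(x):=\frac1{|x|}\sum_{l=1}^{|x|}\delta_{h_{x,l}},
\]
and $\mathcal H\subset\R^d$ is the finite set of all hidden states of texts in $S$.

\medskip\noindent\textbf{Double slicing.}
Let $\gamma$ be a centered Gaussian measure with full support on $L_2([0,1])$, such as the RBF process used by \citet{sol}. Then
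\[
\|f\|_\gamma^2:=\E_{g\sim\gamma}\langle f,g\rangle^2
\]
defines a norm. We set $\lambda:=\sup_{\|f\|_{L_2}=1}\|f\|_\gamma^2$ and $\lambda_0:=\|1\|_\gamma^2$, so that $0<\lambda_0\le\lambda\le\E\|g\|_{L_2}^2$. For $\mu\in\mathcal P_2(\R^d)$ and $\xi\in\mathbb S^{d-1}$, let $Q_{\xi,\mu}$ be the quantile function of the image of $\mu$ under $\langle\xi,\cdot\rangle$, and let $M_{\xi,g}(\mu):=\langle Q_{\xi,\mu},g\rangle$. With $\xi$ uniform on the sphere and an independent $g\sim\gamma$, the two distances of interest are
\begin{align*}
\DSW^2(\bm\mu,\bm\nu)&:=\E_{\xi,g}\,\W^2\big((M_{\xi,g})_\#\bm\mu,(M_{\xi,g})_\#\bm\nu\big),
&&\bm\mu,\bm\nu\in\mathcal P_2(\mathcal P_2(\R^d)),\\
\SOL(p,q)&:=\sqrt d\;\DSW(T_\#p,T_\#q),&&p,q\in\mathcal P(S).
\end{align*}
The finite-slice version $\DSW_{L_\xi,L_g}$ replaces the expectation by the average over all pairs $(\xi_i,g_j)$ formed from independent draws $\xi_1,\dots,\xi_{L_\xi}$ and $g_1,\dots,g_{L_g}$. All three are pseudometrics by Minkowski's inequality.

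\section{Current Guarantees for Sliced Distances}

\subsection{Faithfulness and Lower Bounds}

\textbf{Metric properties.}
\citet{dsw} proved that DSW is a metric on empirical measures over empirical measures. \citet{sol} obtained their faithfulness result from this by showing that injectivity of $\mathbf h$, as studied by \citet{nikolaou}, implies injectivity of $T$. The vertical sliced Wasserstein distance of \citet{vsw} uses other slices and is a metric on all meta-measures over a compact space. These statements are qualitative.

\medskip\noindent\textbf{Comparisons with the Wasserstein distance.}
For texts of length one, SOL equals $\sqrt{d\lambda_0}$ times the ordinary sliced Wasserstein distance $\mathrm{SW}$. Following the work of \citet{cfmw} on order one, \citet{zighem} proved that $\W\le C_d\,\mathrm{SW}^{2/(d+2)}$ on the unit ball for $d\ge3$, with optimal exponent. For uniform measures on $n$ points, \citet{dym} give a Lipschitz comparison that loses about $n^2$. Extending \citet{park}, \citet{nws} lose a factor of at most the number of atoms, provided that a coupling sends every point to a nearest atom. These results control $\W$ itself and address a different question from ours. Read as lower bounds on SOL, they apply only to one-token texts, and they either deteriorate with $d$ or restrict the two measures.

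\medskip\noindent\textbf{Testing with one frequency.}
Fourier transforms have long been used to bound quadratic forms on separated point sets from below \citep{nw,ball}, and kernel distances are known to be dominated by Wasserstein distances, see \citet{vg}. These two ideas give a simple baseline. Let $(Z_x)_{x\in S}$ be a centered Gaussian vector with $\E(Z_x-Z_y)^2\ge D^2>0$ for $x\ne y$. Put $Z_\#p:=\sum_xp_x\delta_{Z_x}$ and $a:=p-q$. Since $t\mapsto e^{ist}$ is $s$-Lipschitz,
\[
s^2\,\E\,\W^2(Z_\#p,Z_\#q)\ \ge\ \E\Big|\sum_xa_xe^{isZ_x}\Big|^2\ \ge\ \|a\|_2^2-e^{-s^2D^2/2}\|a\|_1^2 .
\]
The choice $s^2D^2=2\log(2\kappa)$ yields
\begin{equation}\label{eq:onefreq}
\big(\E\,\W^2(Z_\#p,Z_\#q)\big)^{1/2}\ \ge\ \frac{D\,\|p-q\|_2}{2(\log2\kappa)^{1/2}} .
\end{equation}
This is our starting point. It has a good constant, but not the right order.

\subsection{Approximation Rates}

Let $\bm\mu_n,\bm\nu_n$ be empirical versions of $\bm\mu,\bm\nu$, each based on $n$ iid clouds that are independent of the slices. If all clouds lie in the ball $B_R(0)$, then \citet{sol} show that
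\begin{equation}\label{eq:old}
\sqrt d\;\E\big|\DSW_{L_\xi,L_g}(\bm\mu_n,\bm\nu_n)-\DSW(\bm\mu,\bm\nu)\big|
\le\sqrt d\,R\left(\frac{\sqrt{8m_2}}{n^{1/4}}+2\Big(\frac{m_2^2}{L_\xi}+\frac{m_4}{L_g}\Big)^{1/4}\right),
\end{equation}
where $m_r:=\E\|g\|_{L_2}^r$. They also obtain the slice exponent $1/2$, but with a prefactor $1/\DSW(\bm\mu,\bm\nu)$ that is unbounded for close distributions. The Monte Carlo bounds of \citet{nadjahi}, \citet{nietert} and \citet{vsw} concern powers of the distance. Taking roots in such bounds leads to the same two alternatives.

\section{Sharp Bounds for SOL}

\subsection{The Margin of an Encoder}

We measure how well the slices keep individual texts apart by the \emph{margin} $\Delta\ge0$, where
\begin{equation}\label{eq:margin}
\Delta^2:=d\;\E_\xi\min_{x,y\in S,\ x\ne y}\big\|Q_{\xi,T(x)}-Q_{\xi,T(y)}\big\|_\gamma^2 .
\end{equation}
For $S=\{x,y\}$, this gives $\Delta=\SOL(\delta_x,\delta_y)$. For two corpora, it can be estimated from the quantile functions that are computed for SOL anyway. The first question has an elementary answer.

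\begin{proposition}\label{prop:metric}
For any encoder, the following are equivalent:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $T$ is injective on $S$;
\item[(b)] $\Delta>0$;
\item[(c)] $\SOL$ is a metric on $\mathcal P(S)$;
\item[(d)] almost surely, the single-slice distance $(p,q)\mapsto\DSW_{1,1}(T_\#p,T_\#q)$ is a metric on $\mathcal P(S)$.
\end{enumerate}
Statements (a) and (c) remain equivalent for every $\gamma\in\mathcal P_2(L_2([0,1]))$ with full support.
\end{proposition}

We prove this in Appendix~\ref{app:metric}.

\subsection{Quantitative Faithfulness}

Our main result has two forms. The first uses the margin and has an absolute constant. The second uses the distance between hidden states, which directly quantifies the injectivity of $\mathbf h$ assumed by \citet{sol}.

\begin{theorem}\label{thm:main}
Let $p,q\in\mathcal P(S)$ be distinct.
\begin{enumerate}
\item[(i)] For every encoder,
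\[
\SOL(p,q)\ \ge\ \frac{\Delta}{70}\,\frac{\|p-q\|_2}{(\log\kappa)^{1/4}} .
\]
\item[(ii)] Let $T$ be injective, let distinct points of $\mathcal H$ have distance at least $\delta>0$, and let $|h|\le K\delta$ on $\mathcal H$ for some $K\ge1$. If $m$ is a common multiple of the lengths of the texts in $S$, then
\[
\SOL(p,q)\ \ge\ c_{m,\gamma}\,K^{-m(m+2)/2}\;\delta\;\frac{\|p-q\|_2}{(\log\kappa)^{1/4}},
\]
where $c_{m,\gamma}>0$ depends only on $m$ and $\gamma$.
\end{enumerate}
\end{theorem}

For example, two corpora of $n$ texts each, with all $2n$ texts distinct, have $\|p-q\|_2^2=2/n$ and $\kappa=2n$. Their SOL distance is therefore at least $\Delta/(50\sqrt n\,(\log2n)^{1/4})$. For general distributions, (i) turns a score into a total variation bound, since $\Delta\|p-q\|_1\le70\sqrt N(\log N)^{1/4}\,\SOL(p,q)$.

\begin{theorem}\label{thm:sharp}
For every $N_0\ge128$ and for each of the following two statements, there are a set $S$ of at most $N_0$ texts, a causal encoder with injective $\mathbf h$, and distinct $p,q\in\mathcal P(S)$ for which it holds.
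\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] $\SOL(p,q)\le C\,\Delta\,\|p-q\|_2\,(\log N_0)^{-1/4}$.
\item[(ii)] The assumptions of Theorem~\ref{thm:main}(ii) are met with $m=1$ and $K=8$, and
\[
\SOL(p,q)\le C\sqrt{\lambda_0}\;\delta\,\|p-q\|_2\,(\log N_0)^{-1/4}.
\]
\end{enumerate}
\end{theorem}

Since $\kappa\le N_0$, the factor $(\log\kappa)^{1/4}$ cannot be replaced by any $o((\log\kappa)^{1/4})$ in either part of Theorem~\ref{thm:main}. By continuity, $p$ and $q$ can be chosen with rational weights, that is, as empirical distributions of corpora with repetitions. The construction is in Appendix~\ref{app:sharp}.

\subsection{An Inequality for Gaussian Slices}

Both parts of Theorem~\ref{thm:main} follow from the sharp version of \eqref{eq:onefreq}. We state it in a form that requires separation only for a subset of the indices.

\begin{theorem}\label{thm:gauss}
Let $(Z_x)_{x\in S}$ be a centered Gaussian vector indexed by a finite set, and let $S_0\subset S$. Assume that $\E(Z_x-Z_y)^2\ge D^2$ for all $x\in S_0$ and $y\in S\setminus\{x\}$. For $p,q\in\mathcal P(S)$, put $a:=p-q$ and $b:=a\mathbf 1_{S_0}$. If $b\neq0$, then
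\[
\big(\E\,\W^2(Z_\#p,Z_\#q)\big)^{1/2}\ \ge\ \frac{D}{70}\,\frac{\|b\|_2}{(\log\kappa_0)^{1/4}},
\qquad\kappa_0:=\frac{\|a\|_1^2}{\|b\|_2^2}\ge2 .
\]
\end{theorem}

The proof in Appendix~\ref{app:gauss} tests with a whole band of frequencies. Represent the $Z_x$ by Euclidean vectors. Two points can then interfere at a third one only if the three are almost collinear, and a thin tube contains few separated points.

For Theorem~\ref{thm:main}(i), we fix $\xi$ and use that $g$ is Gaussian. For (ii), we fix $g$ and use the randomness of $\xi$. Here sorting makes the slice nonlinear, and we restore linearity by averaging over rearrangements of $g$, see Appendix~\ref{app:main}.

\begin{remark}
Near-duplicates make $\Delta$ small, but they can be left out of $S_0$. The proof of Theorem~\ref{thm:main}(i) gives the same bound with $\|b\|_2$ and $\kappa_0$ in place of $\|p-q\|_2$ and $\kappa$ if the minimum in \eqref{eq:margin} is restricted to $x\in S_0$. This version is informative even for encoders that are not injective. Theorem~\ref{thm:gauss} also applies to the vertical sliced distance of order two between finitely supported meta-measures \citep{vsw}. There, $D$ is the smallest maximum mean discrepancy between two atoms.
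\end{remark}

\subsection{Optimal Approximation Rates}

We state the answer to the third question for general meta-measures, as in \eqref{eq:old}. For $\bm\mu=T_\#p$ and $\bm\nu=T_\#q$, the quantity $\mathcal E$ below is the root mean square error of the SOL estimator.

\begin{theorem}\label{thm:rates}
Let $\bm\mu,\bm\nu$ be laws of probability measures on the closed ball $B_R(0)\subset\R^d$. Then
\[
\mathcal E:=\sqrt d\,\Big(\E\big|\DSW_{L_\xi,L_g}(\bm\mu_n,\bm\nu_n)-\DSW(\bm\mu,\bm\nu)\big|^2\Big)^{1/2}
\le R\sqrt\lambda\left(\frac{18}{n^{1/4}}+\frac6{\sqrt{L_\xi}}+\frac4{\sqrt{L_g}}\right).
\]
Conversely, for all $d\ge2$ and $n,L_\xi,L_g\ge1$, there are distributions on two one-token texts with
\[
\mathcal E\ \ge\ c\,R\sqrt{\lambda_0}\,\big(n^{-1/4}+L_\xi^{-1/2}+L_g^{-1/2}\big).
\]
Moreover, every estimator of SOL from $n$ samples per distribution has worst-case mean absolute error at least $\frac14R\sqrt{\lambda_0}\,n^{-1/4}$.
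\end{theorem}

Appendix~\ref{app:rates} contains the proof. In particular, the normalization of SOL by $\sqrt d$ costs no accuracy for a given radius $R$.

\section{Conclusion}

SOL controls the Euclidean distance between text distributions up to the margin of the encoder and a factor $(\log\kappa)^{1/4}$, and this factor is optimal. Its estimator converges at optimal rates that do not involve the hidden dimension.

Some limits should be kept in mind. We have not optimized the constant $70$. At practical corpus sizes, using \eqref{eq:onefreq} in the proof of Theorem~\ref{thm:main}(i) gives the numerically better bound $\Delta\|p-q\|_2/(2\sqrt{\log2\kappa})$. The constant in Theorem~\ref{thm:main}(ii) is extremely small for long texts, and we do not know its true dependence on the length. Our extremal encoders are constructed, not trained. Finally, we treat exact slicing functions $g$. The additional error of a finite quantile grid is analyzed by \citet{sol}.

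\appendix
\section{Proofs and Auxiliary Results}

\subsection{When SOL is a Metric}\label{app:metric}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
If $T(x)=T(y)$ for some $x\ne y$, then $\Delta=0$ and no slice distinguishes $\delta_x$ from $\delta_y$. Hence all four statements fail.

Now assume (a). Since $\mathcal H$ is finite, the map $\langle\xi,\cdot\rangle$ is injective on $\mathcal H$ for almost every $\xi$. For such $\xi$, the functions $Q_{\xi,T(x)}$, $x\in S$, are pairwise distinct, which gives (b). Moreover, $x\mapsto M_{\xi,g}(T(x))$ is injective unless $g$ lies in one of finitely many closed hyperplanes through the origin. These are $\gamma$-null because $\|\cdot\|_\gamma$ is a norm. Pushing forward by an injective map on $S$ is injective on $\mathcal P(S)$, so (d) and (c) follow.

The complement of the hyperplanes is open and nonempty. It therefore has positive mass under any $\gamma$ with full support, which suffices for (c).
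\end{proof}

\subsection{Lower Bound for Gaussian Slices}\label{app:gauss}

We use the notation of Theorem~\ref{thm:gauss}. The case $D=0$ is trivial, so we rescale to $D=1$. Write $Z_x=\langle G,v_x\rangle$ with a standard Gaussian vector $G$ in a Euclidean space. Then $|v_x-v_y|\ge1$ for $x\in S_0$ and $y\ne x$. Define
\[
\Omega:=8\sqrt{\log\kappa_0},\qquad I:=[\Omega,2\Omega],\qquad
\Psi(r):=\frac1\Omega\int_I\cos(sr)\dd s .
\]
We have $\Psi(0)=1$ and $0\le1-\Psi(r)\le2\Omega^2r^2$. Our random test function, and the same function without the term of a given $z\in S$, are
\[
f(t):=\sum_{x}b_x\Psi(t-Z_x),\qquad f_z(t):=\sum_{x\ne z}b_x\Psi(t-Z_x).
\]
With $B_z(s):=\sum_{x\ne z}b_xe^{is(Z_z-Z_x)}$, we can write
\begin{equation}\label{eq:fz}
f_z(Z_z+r)=\operatorname{Re}\frac1\Omega\int_Ie^{isr}B_z(s)\dd s .
\end{equation}
The gain over \eqref{eq:onefreq} comes from the next lemma. It bounds an integral over a square of area $\Omega^2$ by a multiple of $\Omega$.

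\begin{lemma}\label{lem:resonance}
For every $z\in S$,
\[
J_z:=\int_I\int_I\Big|\E\,B_z(s)\overline{B_z(t)}\Big|\dd s\dd t\ \le\ 14\,\Omega\,\|b\|_2^2 .
\]
\end{lemma}

\begin{proof}
In this proof, $x$ and $y$ range over $S_0\setminus\{z\}$. The vectors $u_x:=v_z-v_x$ satisfy $|u_x|\ge1$, and $|u_x-u_y|\ge1$ for $x\neq y$. By the formula for the Gaussian characteristic function,
\[
J_z\le\sum_{x,y}|b_x||b_y|A_{xy},\qquad
A_{xy}:=\int_I\int_Ie^{-|su_x-tu_y|^2/2}\dd s\dd t=A_{yx}.
\]
Call $x,y$ \emph{resonant}, written $x\sim y$, if $|su_x-tu_y|\le\Omega/4$ for some $s,t\in I$. This relation is symmetric.

\emph{Non-resonant pairs.}
Here $A_{xy}\le\Omega^2e^{-\Omega^2/32}=\Omega^2\kappa_0^{-2}$. Since $\|b\|_1^2\le\kappa_0\|b\|_2^2$, these pairs contribute at most $(\Omega/\kappa_0)\,\Omega\|b\|_2^2$. For $\kappa_0\ge2$, we have $\Omega/\kappa_0\le4\sqrt{\log2}<3.4$.

\emph{Counting resonant pairs.}
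Fix $x$. If $y\sim x$, division by $t$ gives a number $\tau_y\in[\frac12,2]$ with $|u_y-\tau_yu_x|\le\frac14$. The points $\tau_yu_x$ thus have mutual distances at least $\frac12$, and they lie on a segment of length $\frac32|u_x|$. Hence at most $1+3|u_x|\le4|u_x|$ indices $y$ are resonant with $x$.

\emph{Contribution of the resonant pairs.}
Extending the integral in $s$ to the whole line gives $A_{xy}\le\sqrt{2\pi}\,\Omega/|u_x|$. Consequently, $\sum_{y\sim x}A_{xy}\le4\sqrt{2\pi}\,\Omega$ for every $x$. By symmetry and $2|b_x||b_y|\le b_x^2+b_y^2$, the resonant pairs contribute at most $4\sqrt{2\pi}\,\Omega\|b\|_2^2\le10.1\,\Omega\|b\|_2^2$. Adding the two contributions finishes the proof.
\end{proof}

Next, we control the slope of $f_z$ as seen from $Z_z$.

\begin{lemma}\label{lem:slope}
For every $z\in S$, the random variable $\Lambda_z:=\sup_{r\ne0}|f_z(Z_z+r)-f_z(Z_z)|/|r|$ satisfies
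\[
\E\Lambda_z^2\le32J_z\le60^2\sqrt{\log\kappa_0}\;\|b\|_2^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fz}, $\Lambda_z$ is the supremum of $|\psi|$, where
\[
\psi(r):=\operatorname{Re}\frac1\Omega\int_Ik(s,r)B_z(s)\dd s,\qquad
k(s,r):=i\int_0^se^{iur}\dd u=\frac{e^{isr}-1}r .
\]
The two expressions for $k$ give $|k|\le\min(s,2/|r|)$ and $|\partial_rk|\le\min(s^2/2,2s/|r|)$. Let $\omega(r):=\min(2\Omega,2/|r|)$, so that $\int_\R\omega^2=16\Omega$. For $s\in I$, we then have $|k|\le\omega(r)$ and $|\partial_rk|\le2\Omega\,\omega(r)$. Expanding the squared moduli of the integrals yields
\[
\E\,\psi(r)^2\le\Omega^{-2}\omega(r)^2J_z,\qquad \E\,\psi'(r)^2\le4\,\omega(r)^2J_z .
\]
Hence $\E\|\psi\|_{L_2(\R)}^2\le16J_z/\Omega$ and $\E\|\psi'\|_{L_2(\R)}^2\le64\,\Omega J_z$. The function $\psi$ is smooth and vanishes at infinity, so
\[
\psi(r)^2=\int_{-\infty}^r\psi\psi'-\int_r^\infty\psi\psi'\le\|\psi\|_{L_2(\R)}\|\psi'\|_{L_2(\R)} .
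\]
Cauchy--Schwarz now gives $\E\Lambda_z^2\le32J_z$. The second inequality follows from Lemma~\ref{lem:resonance} and $32\cdot14\cdot8\le60^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We estimate $X:=\sum_{y\in S}a_yf(Z_y)$ from both sides.

\emph{Estimate from below.}
For $x\in S_0$ and $y\ne x$, we have $0\le\E\,\Psi(Z_y-Z_x)\le e^{-\Omega^2/2}=\kappa_0^{-32}$. The terms with $y=x$ sum to $\|b\|_2^2$. Therefore,
\[
\E X\ge\|b\|_2^2-\kappa_0^{-32}\|a\|_1^2=(1-\kappa_0^{-31})\|b\|_2^2\ge0.99\,\|b\|_2^2 .
\]

\emph{Estimate from above.}
Fix a realization of $G$ and put $W:=\W(Z_\#p,Z_\#q)$. Choose a coupling $\pi$ of $p$ and $q$ with $\sum_{z,y}\pi_{zy}(Z_z-Z_y)^2=W^2$. Splitting off the term of $z$ from $f$ gives
\[
f(Z_z)-f(Z_y)\le2\Omega^2|b_z|\,(Z_z-Z_y)^2+\Lambda_z|Z_z-Z_y| .
\]
Since $\|a\|_1\le2$, we have $|b_z|\le\|b\|_2\le2/\sqrt{\kappa_0}$. Thus $2\Omega^2|b_z|\le256\,\kappa_0^{-1/2}\log\kappa_0\le512/e<190$. Summing against $\pi$ and applying Cauchy--Schwarz, we get
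\[
X=\sum_{z,y}\pi_{zy}\big(f(Z_z)-f(Z_y)\big)\le190\,W^2+W\Big(\sum_zp_z\Lambda_z^2\Big)^{1/2}.
\]

\emph{Conclusion.}
Let $w:=(\E W^2)^{1/2}/\|b\|_2$. We take expectations and use Cauchy--Schwarz once more, together with Lemma~\ref{lem:slope}. This gives
\[
0.99\le190\,w^2+60\,(\log\kappa_0)^{1/4}\,w .
\]
If $w\le\frac1{70}(\log\kappa_0)^{-1/4}$, the right-hand side would be at most $190/(4900\sqrt{\log2})+6/7<0.91$, a contradiction.
\end{proof}

\subsection{From Gaussian Slices to SOL}\label{app:main}

A standard Gaussian vector $G\in\R^d$ has a uniform direction that is independent of its length, and $\E|G|^2=d$. By the homogeneity of $\W$, all $\alpha,\beta\in\mathcal P_2(\R^d)$ therefore satisfy
\begin{equation}\label{eq:polar}
\E_G\,\W^2\big(\langle G,\cdot\rangle_\#\alpha,\langle G,\cdot\rangle_\#\beta\big)
=d\;\E_\xi\,\W^2\big(\langle\xi,\cdot\rangle_\#\alpha,\langle\xi,\cdot\rangle_\#\beta\big).
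\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For fixed $\xi$, the variables $Z_x:=\langle Q_{\xi,T(x)},g\rangle$ form a centered Gaussian vector with $\E_g(Z_x-Z_y)^2=\|Q_{\xi,T(x)}-Q_{\xi,T(y)}\|_\gamma^2$. Apply Theorem~\ref{thm:gauss} with $S_0=S$ and with $D^2$ equal to the minimum in \eqref{eq:margin}. Then square, multiply by $d$, and integrate over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Reduction to $m$ coefficients.}
By repeating hidden states, write $T(x)=\frac1m\sum_{j=1}^m\delta_{w_{x,j}}$ with a tuple $w_x\in\mathcal H^m$. For $t\in\R^m$, let $Y_{\xi,t}(x)$ be the inner product of $t$ with the increasing rearrangement of $(\langle\xi,w_{x,j}\rangle)_{j}$. Then $M_{\xi,g}(T(x))=Y_{\xi,t(g)}(x)$, where $t_j(g):=\int_{(j-1)/m}^{j/m}g$. As $\|\cdot\|_\gamma$ is a norm, the Gaussian vector $t(g)$ is nondegenerate. Its density is at least some $\beta=\beta_{m,\gamma}>0$ on $\{\|t\|_1\le2\}$. Hence
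\begin{equation}\label{eq:density}
\SOL^2(p,q)\ge\beta\int_{\|t\|_1\le2}\Phi(t)\dd t,\qquad
\Phi(t):=d\;\E_\xi\W^2\big((Y_{\xi,t})_\#p,(Y_{\xi,t})_\#q\big).
\end{equation}

\emph{Removing the sorting.}
Let $\tilde p\in\mathcal P(\mathcal H^m)$ be the law of a uniformly permuted copy of $w_x$ for $x\sim p$, and define $\tilde q$ likewise. Since $T$ is injective, distinct texts have disjoint orbits, each with at most $m!$ elements. It follows that
\begin{equation}\label{eq:lift}
\|\tilde p-\tilde q\|_1=\|p-q\|_1,\qquad\|\tilde p-\tilde q\|_2^2\ge\|p-q\|_2^2/m!\,.
\end{equation}
For $w\in\mathcal H^m$, put $V_t(w):=\sum_jt_jw_j\in\R^d$. Sorting a vector does not change the law of its uniformly permuted copy. Thus
\[
\langle\xi,V_t\rangle_\#\tilde p=\frac1{m!}\sum_\sigma(Y_{\xi,\sigma t})_\#p,
\]
where $\sigma$ runs over the permutations of the coordinates. The same holds for $q$, and the joint convexity of $\W^2$ gives
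\begin{equation}\label{eq:convex}
\frac1{m!}\sum_\sigma\Phi(\sigma t)\ge d\;\E_\xi\W^2\big(\langle\xi,V_t\rangle_\#\tilde p,\langle\xi,V_t\rangle_\#\tilde q\big).
\end{equation}

\emph{Separating the tuples.}
Let $\eta:=1/(8K)$, $t^*:=(1,\eta,\dots,\eta^{m-1})$ and $U:=\{t:\|t-t^*\|_1\le\eta^m\}$. If two tuples $w\ne w'$ first differ at position $j$, then
\[
|V_{t^*}(w)-V_{t^*}(w')|\ge\eta^{j-1}\Big(\delta-\frac{2K\delta\eta}{1-\eta}\Big)\ge\frac57\,\eta^{m-1}\delta .
\]
Replacing $t^*$ by $t\in U$ changes the left-hand side by at most $2K\delta\eta^m=\frac14\eta^{m-1}\delta$. For $t\in U$, the points $V_t(w)$ thus have mutual distances at least $\eta^m\delta$. We apply Theorem~\ref{thm:gauss} to $Z_w:=\langle G,V_t(w)\rangle$. With \eqref{eq:polar}, \eqref{eq:lift} and \eqref{eq:convex}, we obtain
\[
\frac1{m!}\sum_\sigma\Phi(\sigma t)\ge\frac{\eta^{2m}\delta^2\,\|p-q\|_2^2}{70^2\,m!\,\sqrt{\log(m!\,\kappa)}}\qquad\text{for all }t\in U .
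\]

\emph{Conclusion.}
Integrate this inequality over $U$, which has volume $(2\eta^m)^m/m!$. Each set $\sigma U$ is contained in $\{\|t\|_1\le2\}$, so the integral of the left-hand side is at most $\SOL^2(p,q)/\beta$ by \eqref{eq:density}. Finally, $\kappa\ge2$ implies $\log(m!\,\kappa)\le(1+\log_2m!)\log\kappa$. The total power of $\eta$ is $m(m+2)$, and the claim follows by taking square roots.
\end{proof}

\subsection{Two Estimates on the Line}\label{app:line}

The following estimates are of a known type. For (a), see \citet{peyre} and the related Lemma~4.1 of \citet{zighem}. For (b), see \citet{bl}. We include short proofs. Here $F_\alpha$ and $Q_\alpha$ denote the distribution and quantile functions of $\alpha$.

\begin{lemma}\label{lem:line}
Let $\alpha,\beta\in\mathcal P_2(\R)$.
\begin{enumerate}
\item[(a)] If both measures dominate $\rho(t)\dd t$ for a positive function $\rho$, then $\W^2(\alpha,\beta)\le\int_\R(F_\alpha-F_\beta)^2/\rho$.
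\item[(b)] The empirical measure $\alpha_n$ of $n$ iid samples satisfies $\E\,\W^2(\alpha_n,\alpha)\le12\,n^{-1/2}\big(\int t^6\dd\alpha\big)^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_s$ be the open interval between $Q_\alpha(s)$ and $Q_\beta(s)$. Then $\W^2(\alpha,\beta)=\int_0^1|I_s|^2\dd s$. For every $t$, the set $\{s:t\in I_s\}$ has measure at most $|F_\alpha(t)-F_\beta(t)|$.

(a) Suppose that $x=Q_\alpha(s)<y=Q_\beta(s)$. For $t\in(x,y)$, we have $F_\alpha(t)\ge s+\int_x^t\rho$ and $F_\beta(t)\le s-\int_t^y\rho$. Hence $|F_\alpha-F_\beta|\ge\int_{I_s}\rho$ on $I_s$, and the same holds if the quantiles are in the opposite order. By Cauchy--Schwarz,
\[
|I_s|^2\le\int_{I_s}\rho\int_{I_s}\frac1\rho\le\int_{I_s}\frac{|F_\alpha-F_\beta|}\rho .
\]
Integration over $s$ proves (a).

(b) Every interval satisfies $|I_s|^2\le4\int_{I_s}|t|\dd t$, so $\W^2(\alpha_n,\alpha)\le4\int|t|\,|F_{\alpha_n}-F_\alpha|\dd t$. Let $\sigma^6:=\int t^6\dd\alpha$. The binomial variance and Markov's inequality give
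\[
\E|F_{\alpha_n}(t)-F_\alpha(t)|\le\sqrt{F_\alpha(t)(1-F_\alpha(t))/n}\le n^{-1/2}\min(1,\sigma^3/|t|^3).
\]
It remains to note that $\int_\R|t|\min(1,\sigma^3/|t|^3)\dd t=3\sigma^2$.
\end{proof}

\subsection{Optimality of the Exponent}\label{app:sharp}

We choose $p-q$ to annihilate all polynomials of low degree, and we add a common background to both measures. Moment matching and background measures also appear in the fixed-dimensional examples of \citet{cfmw}, \citet{nws} and \citet{zighem}. The passage from noise sensitivity to Hermite tails follows \citet{kos}.

\begin{proposition}\label{prop:example}
For every $N_0\ge128$, there are at most $N_0$ Euclidean vectors $v_x$ with norms at most $2$ and mutual distances at least $\frac14$, and distinct distributions $p,q$ on them, such that $Z_x:=\langle G,v_x\rangle$ satisfies
\[
\E\,\W^2(Z_\#p,Z_\#q)\le C\,\|p-q\|_2^2/\sqrt{\log N_0}.
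\]
\end{proposition}

\begin{proof}
Let $k:=\lfloor\log_{64}(N_0/2)\rfloor\ge1$ and $n:=4^k$. Then $n+n^3\le N_0$ and $k\ge c\log N_0$.

\emph{The points.}
By comparing volumes, a maximal $\frac14$-separated subset of the unit ball of $\R^k$ has at least $n$ elements. Lifting $n$ of them by $v\mapsto(v,\sqrt{1-|v|^2})$ gives $\frac14$-separated unit vectors $v_1,\dots,v_n\in\R^{k+1}$. Let $E$ be the space of all $b\in\R^n$ with $\sum_ib_iP(v_i)=0$ for every polynomial $P$ on $\R^{k+1}$ of degree less than $k$. These polynomials form a space of dimension $\binom{2k}{k-1}\le n/2$. Hence $\dim E\ge n/2$.

\emph{Approximating a step function.}
Let $Y\sim\mathcal N(0,1)$ and $t\in\R$. Let $c_j$ be the coefficients of $\mathbf 1_{(-\infty,t]}$ in the orthonormal Hermite basis, and let $P_t$ be the part of this expansion of degree less than $k$. If $(Y,Y')$ is a standard normal pair with correlation $r$, then $\Pi(r):=\mathbb P(Y\le t,Y'\le t)=\sum_jr^jc_j^2$. By the identity of \citet{plackett}, $\Pi'(r)$ is the density of the pair at $(t,t)$. For $0\le r<1$, this gives
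\[
\Pi'(r)=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\le\frac{e^{-t^2/2}}{2\pi\sqrt{1-r}} .
\]
Since $(1-1/k)^j\le1/e$ for $j\ge k$, we obtain
\begin{equation}\label{eq:hermite}
\E\big(\mathbf 1_{\{Y\le t\}}-P_t(Y)\big)^2=\sum_{j\ge k}c_j^2\le\frac{\Pi(1)-\Pi(1-1/k)}{1-1/e}\le\frac{e^{-t^2/2}}{\sqrt k}.
\end{equation}

\emph{The signed weights.}
For $b\in E$, the polynomial $v\mapsto P_t(\langle G,v\rangle)$ is annihilated, so
\[
F_b(t):=\sum_ib_i\mathbf 1_{\{Z_i\le t\}}=\sum_ib_i\big(\mathbf 1_{\{Z_i\le t\}}-P_t(Z_i)\big).
\]
If $b$ is uniform on the unit sphere of $E$, then $\E_b\langle b,y\rangle^2\le2|y|^2/n$ for every $y\in\R^n$. Each $Z_i$ is standard normal, and \eqref{eq:hermite} yields $\E_b\E_GF_b(t)^2\le2e^{-t^2/2}/\sqrt k$. Let $\rho$ be the density of $\mathcal N(0,4)$. The function $e^{-t^2/2}/\rho(t)$ is integrable, so we can fix a unit vector $b\in E$ with
\begin{equation}\label{eq:goodb}
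\E_G\int_\R F_b^2/\rho\ \le\ C/\sqrt k .
\end{equation}

\emph{The background.}
Add $n^3$ vectors of length $2$ that are orthogonal to each other and to $\R^{k+1}$, and let $u$ be the uniform distribution on them. The entries of $b$ sum to zero. With its positive and negative parts $b_\pm$, we therefore obtain distributions
\[
p:=\frac{b_+}{\|b\|_1}+\frac u2,\qquad q:=\frac{b_-}{\|b\|_1}+\frac u2,\qquad
\|p-q\|_2^2=\frac1{\|b\|_1^2}\ge\frac1n .
\]
The measure $Z_\#u$ is the empirical measure of $n^3$ iid samples from $\mathcal N(0,4)$. Let $\alpha$ and $\beta$ arise from $Z_\#p$ and $Z_\#q$ by replacing $Z_\#u$ with $\mathcal N(0,4)$. By the convexity of $\W^2$ and Lemma~\ref{lem:line}(b),
\[
\E\,\W^2(Z_\#p,\alpha)+\E\,\W^2(Z_\#q,\beta)\le Cn^{-3/2}\le C\|p-q\|_2^2/\sqrt k .
\]
Both $\alpha$ and $\beta$ dominate $\frac12\rho(t)\dd t$, and $F_\alpha-F_\beta=F_b/\|b\|_1$. Lemma~\ref{lem:line}(a) and \eqref{eq:goodb} give $\E\,\W^2(\alpha,\beta)\le C\|p-q\|_2^2/\sqrt k$. The triangle inequality completes the proof.
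\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $v_x\in\R^{d_0}$ and $p,q$ from Proposition~\ref{prop:example}.

\emph{Statement (ii).}
Use one-token texts with hidden states $v_x$, and let $\delta=\frac14$ and $K=8$. Then $M_{\xi,g}(T(x))=\langle\xi,v_x\rangle\langle1,g\rangle$. By \eqref{eq:polar}, we have $\SOL^2(p,q)=\lambda_0\,\E\,\W^2(Z_\#p,Z_\#q)$, as required.

\emph{Statement (i).}
Let $d=1$ and $L=2d_0$. The step functions on $L$ equal subintervals of $[0,1]$ with $f(1-s)=-f(s)$ form a space $\mathcal F$ of dimension $d_0$. Choose a linear isometry $A:\R^{d_0}\to(\mathcal F,\|\cdot\|_\gamma)$. After composing $A$ with a generic orthogonal map, the functions $Av_x$ take pairwise distinct values on every subinterval. Choose an increasing $Q_0\in\mathcal F$ whose jumps all exceed $2\max_x\|Av_x\|_\infty$. Then each $Q_x:=Q_0+Av_x$ is increasing, and the values of all these functions on all subintervals are distinct.

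Associate with every $x$ a text of length $L$ with its own first token, and let its hidden states be the $L$ values of $Q_x$. No two texts share a prefix, so this defines a causal encoder. The map $\mathbf h$ is injective on the prefixes, and we extend it injectively to the remaining sequences. Each cloud is symmetric about the origin, so $Q_{\xi,T(x)}=Q_x$ for both directions $\xi=\pm1$. This shows $\Delta\ge\frac14$. Moreover, $(\langle Av_x,g\rangle)_x$ has the same law as $(Z_x)_x$, and the common shift $\langle Q_0,g\rangle$ does not affect $\W$. Hence $\SOL^2(p,q)=\E\,\W^2(Z_\#p,Z_\#q)$, and the claim follows.
\end{proof}

\subsection{Error of the SOL Estimator}\label{app:rates}

As in \citet{sol}, we replace the measures and the two slicing distributions one at a time. \citet{nietert} used concentration on the sphere to gain a factor $d^{-1/2}$ in the Monte Carlo error. We apply Poincar\'e inequalities to the square of a Lipschitz function. The resulting variance is proportional to the mean, so nothing is lost when taking square roots.

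\begin{lemma}\label{lem:root}
Let $F\ge0$ be $\ell$-Lipschitz, let $X,X_1,\dots,X_k$ be iid, and put
\[
\varepsilon^2:=\E\Big|\Big(\frac1k\sum_{i=1}^kF(X_i)^2\Big)^{1/2}-\big(\E F(X)^2\big)^{1/2}\Big|^2 .
\]
If $X$ is uniform on $\mathbb S^{d-1}$ with $d\ge2$, then $\varepsilon^2\le8\ell^2/(dk)$. If $X\sim\gamma$, then $\varepsilon^2\le4\lambda\ell^2/k$. For any law of $X$, we have $\varepsilon^2\le\sup F^2/k$.
\end{lemma}

\begin{proof}
We may assume $\E F^2>0$. The inequality $|\sqrt u-\sqrt v|\le|u-v|/\sqrt v$ gives $\varepsilon^2\le\Var(F^2)/(k\,\E F^2)$, which implies the last claim.

The Poincar\'e inequality $\Var(\phi)\le C_P\,\E|\nabla\phi|^2$ holds with $C_P=1/(d-1)$ on $\mathbb S^{d-1}$ and with $C_P=1$ for a standard Gaussian vector, see \citet{bgl}. For $\phi=F^2$, it yields $\Var(F^2)\le4C_P\ell^2\,\E F^2$. On the sphere, the claim follows from $1/(d-1)\le2/d$.

For $\gamma$, write $g=\sum_j\sqrt{\lambda_j}\,Y_je_j$ with orthonormal $e_j$, eigenvalues $\lambda_j\le\lambda$ and iid standard normal $Y_j$, where $j\ge1$. Evaluated at a partial sum, $F$ is an $\ell\sqrt\lambda$-Lipschitz function of the $Y_j$. The partial sums converge to $g$ in fourth mean. In the limit, we get $\Var(F^2)\le4\lambda\ell^2\,\E F^2$.
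\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rates}]
Let $w(\xi,g):=\W((M_{\xi,g})_\#\bm\mu,(M_{\xi,g})_\#\bm\nu)$. The triangle inequality and the coupling of each cloud with itself give
\begin{equation}\label{eq:wlip}
|w(\xi,g)-w(\xi',g')|\le\sum_{\bm\rho=\bm\mu,\bm\nu}\Big(\int|M_{\xi,g}(\mu)-M_{\xi',g'}(\mu)|^2\dd\bm\rho(\mu)\Big)^{1/2}.
\end{equation}
Every cloud $\mu$ on $B_R(0)$ satisfies
\begin{equation}\label{eq:qfacts}
\|Q_{\xi,\mu}-Q_{\xi',\mu}\|_{L_2}\le R|\xi-\xi'|,\qquad\|Q_{\xi,\mu}\|_{L_2}^2=\int\langle\xi,h\rangle^2\dd\mu(h),
\end{equation}
where the first bound follows by coupling each point with itself. All slice costs below depend continuously on the slices and the sampled clouds, so Tonelli's theorem applies.

\emph{The directions $\xi_i$.}
Let $F(\xi):=(\E_gw(\xi,g)^2)^{1/2}$, so that $\E F^2=\DSW^2(\bm\mu,\bm\nu)$. By \eqref{eq:wlip}, \eqref{eq:qfacts} and Minkowski's inequality in $L_2(\gamma)$, the function $F$ is $2R\sqrt\lambda$-Lipschitz. Comparing both slice laws with $\delta_0$ also shows $F\le2R\sqrt\lambda$. Put $D_1^2:=L_\xi^{-1}\sum_iF(\xi_i)^2$. Lemma~\ref{lem:root}, with its last claim used for $d=1$, gives
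\begin{equation}\label{eq:e1}
d\;\E|D_1-\DSW(\bm\mu,\bm\nu)|^2\le32\lambda R^2/L_\xi .
\end{equation}

\emph{The functions $g_j$.}
Condition on the $\xi_i$ and let $\tilde F(g):=(L_\xi^{-1}\sum_iw(\xi_i,g)^2)^{1/2}$, so that $\E_g\tilde F^2=D_1^2$. By \eqref{eq:wlip}, this function is $\ell$-Lipschitz with
\[
\ell^2:=\frac1{L_\xi}\sum_i\big(r_{\bm\mu}(\xi_i)+r_{\bm\nu}(\xi_i)\big)^2,\qquad
r_{\bm\rho}(\xi)^2:=\int\|Q_{\xi,\mu}\|_{L_2}^2\dd\bm\rho(\mu).
\]
From \eqref{eq:qfacts}, we get $\E\,r_{\bm\rho}(\xi)^2\le R^2/d$ and thus $\E\ell^2\le4R^2/d$. We apply Lemma~\ref{lem:root} conditionally and then average over the $\xi_i$. This gives
\begin{equation}\label{eq:e2}
d\;\E|\DSW_{L_\xi,L_g}(\bm\mu,\bm\nu)-D_1|^2\le16\lambda R^2/L_g .
\end{equation}

\emph{The samples.}
A standard normal variable has sixth moment $15$, and $\E\langle\xi,h\rangle^6=15|h|^6/(d(d+2)(d+4))$. By \eqref{eq:qfacts} and Jensen's inequality, every cloud satisfies
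\[
\E_{\xi,g}M_{\xi,g}(\mu)^6\le15\lambda^3\,\E_\xi\|Q_{\xi,\mu}\|_{L_2}^6\le225\,\lambda^3R^6/d^3 .
\]
Apply Lemma~\ref{lem:line}(b) to $(M_{\xi,g})_\#\bm\mu$ for each slice and use the concavity of the cube root. We obtain
\begin{equation}\label{eq:e3}
d\;\E\,\DSW_{L_\xi,L_g}^2(\bm\mu_n,\bm\mu)\le12\cdot225^{1/3}\lambda R^2n^{-1/2}\le81\lambda R^2n^{-1/2},
\end{equation}
and likewise for $\bm\nu$.

\emph{Conclusion.}
Since $\DSW_{L_\xi,L_g}$ is a pseudometric, passing from $(\bm\mu,\bm\nu)$ to $(\bm\mu_n,\bm\nu_n)$ changes its value by at most $\DSW_{L_\xi,L_g}(\bm\mu_n,\bm\mu)+\DSW_{L_\xi,L_g}(\bm\nu_n,\bm\nu)$. The upper bound now follows from \eqref{eq:e1}--\eqref{eq:e3} and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rates}]
Consider two one-token texts $x,y$ with hidden states $\pm Re_1$. This is the two-point configuration that \citet{sol} use to show that their one-dimensional sample rate is tight. Here $\SOL^2(p,q)=4R^2\lambda_0|p_x-q_x|$.

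\emph{The samples.}
We use Le Cam's two-point method. Fix $p_x=\frac12$, and let $q_x$ be either $\frac12$ or $\frac12+\frac1{4\sqrt n}$. The corresponding SOL distances are $0$ and $s:=R\sqrt{\lambda_0}\,n^{-1/4}$. The $\chi^2$-divergence of the second choice of $q$ from the first is $1/(4n)$, so the Kullback--Leibler divergence between the laws of the samples is at most $\frac14$. By Pinsker's inequality, these laws have a common part of mass at least $\frac12$. Hence the two mean absolute errors of any estimator, randomized or not, sum to at least $s/2$. One of them is at least $s/4$.

\emph{The slices.}
For $p=\delta_x$ and $q=\delta_y$, there is no sampling error. The exact distance is $2R\sqrt{\lambda_0}$, and the estimator equals $2R\sqrt{\lambda_0}\,UV$, where $U,V\ge0$ are given by
\[
U^2:=\frac1{L_\xi}\sum_id\,\langle\xi_i,e_1\rangle^2,\qquad V^2:=\frac1{L_g}\sum_j\frac{\langle1,g_j\rangle^2}{\lambda_0}.
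\]
These variables are independent with $\E U^2=\E V^2=1$, so $\E U,\E V\le1$. Thus
\[
\E(UV-1)^2=2-2\,\E U\,\E V\ge\max\big(\E(U-1)^2,\E(V-1)^2\big).
\]
The summands of $U^2$ have variance $2(d-1)/(d+2)\ge\frac12$, and their fourth moments are bounded uniformly in $d$. Therefore $\E(U^2-1)^2\ge1/(2L_\xi)$ and $\E(U^2-1)^4\le C/L_\xi^2$. By the Paley--Zygmund inequality, $|U^2-1|\ge1/(2\sqrt{L_\xi})$ with probability at least $c$. Since $|U-1|\ge\frac13\min(1,|U^2-1|)$, it follows that $\E(U-1)^2\ge c/L_\xi$. The same argument gives $\E(V-1)^2\ge c/L_g$.

Among the three pairs $(p,q)$ considered, the one with the largest $\mathcal E$ satisfies the asserted lower bound.
\end{proof}

\end{document}
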